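# Characterizing securely computable functions in networks with eavesdropping nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of an acyclic network hold inputs from finite sets and independent randomness. Terminals must compute prescribed deterministic functions of the inputs, while prescribed coalitions of passive nodes must be unable to distinguish prescribed pairs of input vectors. We give a combinatorial characterization of the feasible instances of this problem when edge alphabets are unrestricted and error and leakage must be arbitrarily small, rather than zero. It applies to every network, function and family of coalitions, and shows that one exchange argument, applied recursively, is the only obstruction. A second characterization follows for any number of parties who interact over pairwise private channels. It identifies the functions that have statistically secure protocols with a number of rounds independent of the error, and can be tested in time polynomial in the size of the truth table and the number of coalitions.

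## I. Introduction

A network whose nodes are not trusted can still carry secrets and compute on them. Which tasks it supports depends on its topology, on the coalitions that may form, and on the task itself. This work determines that dependence for deterministic tasks, passive coalitions and statistical security, with no limit on message length.

In secure network coding [2], the task is usually transmission. Langberg and Effros [1] characterize the acyclic networks that support perfectly secure multicast, and those that support perfectly secure key-cast, against one eavesdropping node. Their conditions use *alternating paths*, which may traverse edges in either direction. Related conditions for a single receiver appear in [3], [4], and key-cast against several colluding nodes is studied in [5]. Work on secure network function computation, e.g., [6], concentrates on rate bounds and linear codes.

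In cryptography, the network is usually complete and interactive. Every function can then be computed privately if no two coalitions cover all parties [7]–[9]. Otherwise the answer depends on the function. It is known for two parties, with perfect [10], [11] and with statistical security [12], [13], and for Boolean functions against threshold coalitions [14]. For general functions, splitting the parties into two groups and applying the two-party criterion does not give a characterization [15]. Incomplete undirected networks are studied in [16], [17], and arbitrary acyclic communication patterns with trusted correlated randomness in [18]. To our knowledge, no characterization for general functions has been given, even for three fully connected parties of whom any two may collude.

We answer two questions, which Section II makes precise.

**Question 1 (Acyclic networks).** *Given an acyclic network, a function and a family of coalitions, can the function be computed securely over the network?*

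**Question 2 (Interactive protocols).** *Given a function and a family of coalitions, can fully connected parties compute the function securely in some fixed number of rounds?*

The following examples show the ideas behind the answers.

**• Transmission.** Suppose that $s$ must send a secret to $d$. Keep only the nodes that have a directed path to $d$, and delete a coalition $B$. If $s$ now lies in a connected component $Z$ that misses $d$, then $B$ sees every message entering or leaving $Z$, and the task is impossible. This is the obstruction behind the unprotected cut vertices of [1].

**• Computation.** Take the network with edges $w\to s$, $w\to t$, $s\to d$ and $t\to d$. Nodes $s$ and $t$ hold bits, written $x_sx_t$, and $d$ must compute their AND. The coalition $\{s,d\}$ must not distinguish $00$ from $01$, and it sees all messages leaving $Z=\{w,t\}$. Since $Z$ does not know $x_s$, its messages hide $x_t$ when $x_s=1$ as well. Thus $d$ confuses $10$ with $11$. This is the residual-function attack of [19].

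Now add the edge $s\to t$. The outcome depends on whether the set $Z$ can *jointly* learn $x_s$. If $\{t\}$ is the only other coalition, it can: $s$ sends $x_s$ to $t$ under a pad supplied by $w$. Our theorem then shows that AND is computable. If $\{w,t\}$ is a coalition, $Z$ cannot learn $x_s$, and AND remains impossible. So what one set of nodes may learn depends on what earlier sets may learn. This recursion is our characterization (Definition III.2 and Theorem III.1).

**• A universal code.** To match the recursion, we let *every* set of nodes learn, in shared form, all that the recursion allows. The code uses robust additive encodings, a notion from [20]. Statistical additive encodings without robustness were constructed in [21], and robust ones with computational security in [20], [22]. We need robustness, statistical security and a decoder that never outputs a wrong value, so the Appendix gives a self-contained construction.

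Section II defines the model. Sections III and IV answer Questions 1 and 2, and Section V lists what remains open.

## II. Model

We write $\Delta$ for total variation distance. For a vector $x$ and a set $Z$ of indices, $x_Z$ is the restriction of $x$ to $Z$, and $\bar Z$ is the complement of $Z$.

**• Instances.** An instance $\mathcal I$ consists of:

- a directed acyclic graph $G=(V,E)$;
- a finite input space $\mathcal X=\prod_{v\in V}\mathcal X_v$, where $|\mathcal X_v|=1$ if $v$ has no input;
- a set $D\subseteq V$ of terminals, with a function $f_d$ on $\mathcal X$ for each $d\in D$;
- a family $\mathcal B$ of coalitions $B\subseteq V$, each with a symmetric relation $\approx_B$ on $\mathcal X$ such that $x\approx_Bx'$ implies $x_B=x'_B$.

The relation $\approx_B$ lists the pairs that $B$ must not distinguish. For *standard privacy*, $x\approx_Bx'$ holds when $x_B=x'_B$ and $f_d(x)=f_d(x')$ for all $d\in D\cap B$. For secure multicast, only the source has an input, and $\approx_B$ relates all inputs.

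**• Codes.** Each node draws an independent random variable with finite support. In topological order, each node sends on every outgoing edge a function of its input, its randomness and its incoming messages. These three items form the *view* of the node, and a terminal outputs a function of its view. As in [1], edge alphabets are finite but otherwise unrestricted. Let $\mathrm{View}_W(x)$ denote the joint view of the nodes in $W$ on input $x$.

**Definition II.1 (Feasibility).** A code is *$\epsilon$-secure* if it satisfies the following.

- **Decoding:** On every input $x$, each $d\in D$ outputs $f_d(x)$ with probability at least $1-\epsilon$.
- **Secrecy:** $\Delta(\mathrm{View}_B(x),\mathrm{View}_B(x'))\le\epsilon$ whenever $B\in\mathcal B$ and $x\approx_Bx'$.

An instance is *feasible* if it has an $\epsilon$-secure code for every $\epsilon>0$.

**• Interactive instances.** Here $G$ is replaced by a set $P$ of parties. In each round, every party sends a private message to every other party, as a function of its view so far. Security is defined as above.

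**Question 1.** *Which instances $\mathcal I$ are feasible?*

**Question 2.** *For which interactive instances is there an $r$ such that $\epsilon$-secure $r$-round protocols exist for every $\epsilon>0$?*

## III. Answering Question 1

### A. Preliminary notation and definitions

For a nonempty $W\subseteq V$, let $\mathrm{An}(W)$ consist of $W$ and all nodes with a directed path to $W$. The *depth* of $W$ is the largest number of edges on a directed path ending in $W$. Connected components are always taken without regard to edge directions.

**Definition III.1 (Exposed set).** A set $Z$ is *exposed* for $(W,B)$ if it is a connected component of the subgraph induced on $\mathrm{An}(W)\setminus B$, and $Z\cap W=\emptyset$.

Every edge between an exposed set $Z$ and the rest of $\mathrm{An}(W)$ has an endpoint in $B$. Every node of $Z$ is a proper ancestor of a node of $W$, so $Z$ has smaller depth than $W$. The next definition is therefore a recursion on depth.

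**Definition III.2 (Confusable inputs).** For nonempty $W\subseteq V$, let $\sim_W$ be the smallest equivalence relation on $\mathcal X$ obeying two rules.

- **Causality:** If $y$ and $y'$ agree on $\mathrm{An}(W)$, then $y\sim_Wy'$.
- **Exchange:** Let $B\in\mathcal B$, let $Z$ be exposed for $(W,B)$, and let $x\approx_Bx'$. If $y_Z=x_Z$ and $y\sim_Zx$, then
$$y\ \sim_W\ (x'_Z,\,y_{\bar Z}).$$

In words, $Z$ must hide the difference between $x_Z$ and $x'_Z$ on input $x$. It therefore hides that difference on every input that it cannot tell from $x$.

### B. Statement of main theorem for Section III

**Theorem III.1.** *Let $\mathcal I$ be an instance, and let $\ell$ be the depth of $V$. The following are equivalent.*

1. *$\mathcal I$ is feasible.*
2. *$\mathcal I$ has an $\epsilon$-secure code for some $\epsilon<\frac18(3|\mathcal X|)^{-2\ell}$.*
3. *For every $d\in D$, the function $f_d$ is constant on each class of $\sim_{\{d\}}$.*

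In particular, feasibility is decidable. For secure multicast from $s$, condition 3 says that $s$ has a directed path to each terminal $d$, and that for each coalition some alternating path inside $\mathrm{An}(\{d\})$ joins $s$ to $d$ and avoids the coalition.

### C. The universal protocol

Let $F$ be a function on a finite product $\Omega=\Omega_1\times\dots\times\Omega_n$. For $H\subseteq[n]$, the *residual function* of $\omega_H$ is the function $F(\omega_H,\cdot)$ of the remaining coordinates.

**Lemma III.1 (Robust additive encoding).** *For every such $F$ and every $\delta>0$, there are a finite abelian group, randomized maps $\mathsf{Enc}_i$ from $\Omega_i$ to this group with independent finite randomness, and a deterministic map $\mathsf{Dec}$, with two properties.*

1. *$\mathsf{Dec}(\sum_i\mathsf{Enc}_i(\omega_i))$ always equals either $F(\omega)$ or an erasure symbol. For every $\omega$, the erasure has probability at most $\delta$.*
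2. *If $\omega_H$ and $\omega'_H$ have the same residual function, then the laws of $\sum_{i\in H}\mathsf{Enc}_i(\omega_i)$ and $\sum_{i\in H}\mathsf{Enc}_i(\omega'_i)$ are within distance $\delta$.*

The proof is in the Appendix. The protocol below combines this lemma with pads along alternating paths, as in [1], [3], [4], and with a consistency test on views, as in [23].

**Protocol III.1.** Fix $\delta>0$. There is one stage for each nonempty $W\subseteq V$, and the stages are ordered by nondecreasing depth.

Consider the stage of $W$, and put $U=\mathrm{An}(W)$. The *state* $\sigma_v$ of a node $v$ is its view of all earlier stages, including its input. It ranges over a finite set. Call a tuple $(\sigma_v)_{v\in U}$ *consistent* if, on every edge inside $U$, the messages recorded in the state of the head equal those computed from the state of the tail. No edge enters $U$ from outside. Hence the consistent tuples are exactly those that occur in some execution of the earlier stages.

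Define $F_W(\sigma_U)$ to be the $\sim_W$-class of the inputs recorded in $\sigma_U$ if the tuple is consistent, and $\bot$ otherwise. By causality, the inputs in $U$ determine this class. Apply Lemma III.1 to $F_W$, and proceed as follows.

- On each edge inside $U$, the tail sends a fresh uniform group element, called a pad.
- Each $v\in U$ forms its *masked value*: $\mathsf{Enc}_v(\sigma_v)$, plus the pads it sent, minus the pads it received.
- Each $v\in U\setminus W$ has its masked value forwarded along a fixed directed path to a node of $W$. Nodes of $W$ keep their masked values.

Terminal $d$ decodes the sum of the masked values of the stage of $\{d\}$. It outputs the value of $f_d$ on the decoded class, or reports an erasure.

A node's messages in a stage depend only on its input, its randomness and what it has received in that stage and earlier ones. All stages can therefore be run in one topological pass, so the protocol is a code in the sense of Section II.

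**Claim III.1.** *After the stage of $W$, the joint state of $W$ determines a value that, in every execution, is either the $\sim_W$-class of the input or an erasure. The erasure has probability at most $\delta$.*

*Proof.* Together, the nodes of $W$ hold all masked values, and the pads cancel in their sum. The states in an execution are consistent. Apply Lemma III.1(1). ∎

**Claim III.2.** *Fix $B$ and condition on all states before the stage of $W$. What $B$ sees in this stage can be generated, by a fixed randomized map, from $\sigma_B$ and the sums*
$$Y_Z=\sum_{v\in Z}\mathsf{Enc}_v(\sigma_v),\qquad Z\text{ exposed for }(W,B).$$

*Proof.* The coalition sees at most its own encoding randomness, the pads on edges touching $B$, and the masked values of $U\setminus W$. The first two are fresh randomness, and together with $\sigma_B$ they determine the masked values of the nodes in $B$.

Let $Z$ be any component of $U\setminus B$. The pads on a spanning tree of $Z$ make its masked values uniform subject to their sum. This sum is $Y_Z$ plus a signed sum of pads on edges touching $B$. If $Z$ meets $W$, one of its masked values is never sent, and the others are independent and uniform. Different components use different internal pads. ∎

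### D. Proof of Theorem III.1

Condition 1 implies condition 2. We prove that 3 implies 1 and that 2 implies 3.

**Achievability.** Assume condition 3 and run Protocol III.1. By Claim III.1, each terminal decodes correctly with probability at least $1-\delta$.

Fix $B\in\mathcal B$ and $x\approx_Bx'$. Initially the states of $B$ under $x$ and $x'$ are equal. We show that each stage increases the distance between their laws by at most $3|V|\delta$.

Consider the stage of $W$, with $U=\mathrm{An}(W)$, and let $Z$ be exposed for $(W,B)$. Let $\tau$ consist of all messages of earlier stages on edges between $Z$ and $U\setminus Z$. The state $\sigma_B$ determines $\tau$. Let $\Sigma(\tau)$ be the set of state tuples on $U\setminus Z$ that are consistent with one another and with $\tau$. For $\xi\in\Sigma(\tau)$, let $z(\xi)$ denote the inputs recorded in $\xi$, completed by $x$ outside $U$.

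On input $x$, the residual function $F_W(\sigma_Z,\cdot)$ is
$$R_{x,\tau}(\xi)=\begin{cases}\text{the }\sim_W\text{-class of }(x_Z,z(\xi)),&\xi\in\Sigma(\tau),\\ \bot,&\text{otherwise.}\end{cases}$$
On input $x'$, it is the function $R_{x',\tau}$ obtained by replacing $x_Z$ with $x'_Z$.

The stage of $Z$ precedes that of $W$. Take an execution on input $x$ in which the stage of $Z$ did not end in an erasure. We claim that its transcript $\tau$ satisfies
$$R_{x,\tau}=R_{x',\tau}.\tag{1}$$

Let $\xi\in\Sigma(\tau)$ and $y=(x_Z,z(\xi))$. The tuple $(\sigma_Z,\xi)$ is consistent, so it occurs in an execution on input $y$. In that execution, $Z$ has the same joint state as in the actual one, and so decodes the same unerased class. Claim III.1 holds in *every* execution, however unlikely, and therefore $y\sim_Zx$. The exchange rule now gives $y\sim_W(x'_Z,z(\xi))$. This proves (1).

For each residual function $R$ of some state tuple on $Z$, fix one such tuple, and let $\mathcal L_Z(R)$ be the resulting law of $Y_Z$. For other functions $R$, define $\mathcal L_Z(R)$ arbitrarily. By Lemma III.1(2), on input $x'$ the conditional law of $Y_Z$ given the states is within $\delta$ of $\mathcal L_Z(R_{x',\tau})$. By (1), the same holds on input $x$, except on an event of probability at most $\delta$.

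There are at most $|V|$ exposed sets, and their sums are conditionally independent. The reference laws $\mathcal L_Z(R_{x',\tau})$ depend on the execution only through $\sigma_B$. By Claim III.2, a single randomized map applied to $\sigma_B$ therefore reproduces the next state of $B$ within distance $|V|\delta$ on input $x'$, and within $2|V|\delta$ on input $x$. This proves the bound for one stage.

There are fewer than $2^{|V|}$ stages, so the code is $\epsilon$-secure with $\epsilon=3|V|2^{|V|}\delta$. Since $\delta$ is arbitrary, $\mathcal I$ is feasible.

**Converse.** We use the Hellinger distance, defined by $h(\mu,\mu')^2=1-\sum_\tau\sqrt{\mu(\tau)\mu'(\tau)}$. It is a metric, does not increase under randomized maps, and satisfies $h^2\le\Delta\le\sqrt2\,h$. The next lemma is the network form of a standard property of two-party protocols [24].

**Lemma III.2.** *Let $U=\mathrm{An}(W)$ and $Z\subseteq U\setminus W$. In any code, let $\mu_x$ be the law, on input $x$, of the messages on the edges between $Z$ and $U\setminus Z$. For any inputs $y,x'$, and for $y'=(x'_Z,y_{\bar Z})$,*
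$$h(\mathrm{View}_W(y),\mathrm{View}_W(y'))\le\sqrt2\,h(\mu_y,\mu_{x'}).$$

*Proof.* Given a candidate transcript $\tau$, each side of the cut can compute all its messages in topological order, reading the other side's messages from $\tau$. The transcript equals $\tau$ exactly when each side reproduces its own part of $\tau$. The two sides have independent randomness, so
$$\mu_x(\tau)=p(\tau,x_Z)\,q(\tau,x_{\bar Z})$$
for nonnegative functions $p,q$. Moreover, given $\tau$, the law of the view of $U\setminus Z$ depends only on $x_{\bar Z}$. The left side of the claimed inequality is thus at most $h(\mu_y,\mu_{y'})$.

Put $y''=(y_Z,x'_{\bar Z})$. Suppressing $\tau$, we have
$$\sqrt{\mu_y\mu_{y'}}+\sqrt{\mu_{y''}\mu_{x'}}=\sqrt{p(y_Z)p(x'_Z)}\,\big(q(y_{\bar Z})+q(x'_{\bar Z})\big)\ge2\sqrt{\mu_y\mu_{x'}}.$$
Summing over $\tau$ gives $h(\mu_y,\mu_{y'})^2+h(\mu_{y''},\mu_{x'})^2\le2h(\mu_y,\mu_{x'})^2$. ∎

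Take an $\epsilon$-secure code. We show by induction on the depth $k$ of $W$ that
$$y\sim_Wy'\quad\Longrightarrow\quad h(\mathrm{View}_W(y),\mathrm{View}_W(y'))\le(3|\mathcal X|)^k\sqrt\epsilon.\tag{2}$$

A pair related by causality gives identical laws. This settles $k=0$, where no set is exposed.

Next take a pair $y$ and $y'=(x'_Z,y_{\bar Z})$ related by the exchange rule, with $B,Z,x,x'$ as in Definition III.2. The transcript in Lemma III.2 is a function of the view of $B$, so $h(\mu_x,\mu_{x'})\le\sqrt\epsilon$. It is also a function of the view of $Z$, so $h(\mu_y,\mu_x)\le(3|\mathcal X|)^{k-1}\sqrt\epsilon$ by induction. Lemma III.2 bounds the distance between the two views of $W$ by $2\sqrt2\,(3|\mathcal X|)^{k-1}\sqrt\epsilon$. Any two equivalent inputs are joined by fewer than $|\mathcal X|$ pairs of these two kinds, and (2) follows.

If condition 3 fails, there are $d\in D$ and $y\sim_{\{d\}}y'$ with $f_d(y)\ne f_d(y')$. The decoding requirement and (2) give
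$$1-2\epsilon\le\sqrt2\,(3|\mathcal X|)^\ell\sqrt\epsilon.$$
This is false for $\epsilon<\frac18(3|\mathcal X|)^{-2\ell}$. ∎

## IV. Answering Question 2

An interactive protocol is a code on an acyclic network with one node for each party and round. On that network, Definition III.2 becomes a monotone iteration, and the iteration stops after a bounded number of steps.

### A. Statement of main theorem for Section IV

For nonempty $C\subseteq P$, write $y\sim^1_Cy'$ if $y_C=y'_C$. For $j\ge1$, let $\sim^{j+1}_C$ be the smallest equivalence relation such that
$$y\ \sim^{j+1}_C\ (y_B,\,x'_{\bar B})\quad\text{whenever}\quad B\in\mathcal B,\ \ C\subseteq B\ne P,\ \ x\approx_Bx',\ \ y\sim^j_{\bar B}x.\tag{3}$$
Put $r^*=|\mathcal B||\mathcal X|+2$.

**Theorem IV.1.** *For an interactive instance, the following are equivalent.*

1. *For some $r$, there are $\epsilon$-secure $r$-round protocols for every $\epsilon>0$.*
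2. *There are $\epsilon$-secure $r^*$-round protocols for every $\epsilon>0$.*
3. *For every $d\in D$, the function $f_d$ is constant on each class of $\sim^{r^*}_{\{d\}}$.*

*Condition 3 can be tested in time polynomial in $|\mathcal X|$, $|\mathcal B|$ and $|P|$. If it fails, every $\epsilon$-secure $r$-round protocol has $\epsilon\ge\frac18(3|\mathcal X|)^{-2(r+1)}$.*

### B. Preliminary definitions and claims

Let $G_r$ have node set $P\times\{0,\dots,r\}$, with an edge from every node of each layer to every node of the next. Place the input of party $p$ at $(p,1)$ and its output at $(p,r)$. Replace each coalition $B$ by $B\times\{0,\dots,r\}$, keeping the relation $\approx_B$.

A code on $G_r$ is an $r$-round protocol in which each party plays all its copies. Conversely, an $r$-round protocol is a code on $G_{r+1}$ in which layer 0 is silent and each copy passes its view to the next. Both translations preserve $\epsilon$.

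**Claim IV.1.** *The relation $\sim^{j+1}_C$ refines $\sim^j_C$, and $\sim^j_C$ is the same for all $j\ge r^*$.*

*Proof.* The pairs in (3) agree on $C$, so $\sim^2_C$ refines $\sim^1_C$. Refining the relations $\sim^j_{\bar B}$ removes pairs from (3), which gives the first statement by induction. The relations $\sim^j_{\bar B}$ determine all relations at step $j+1$, and together they have at most $|\mathcal B||\mathcal X|$ classes. They therefore stop changing by step $r^*-1$. ∎

**Claim IV.2.** *Let $1\le j\le r$, let $C\ne\emptyset$, and let $C\times\{j\}\subseteq W\subseteq C\times\{0,\dots,j\}$. In $G_r$, the relation $\sim_W$ equals $\sim^j_C$.*

*Proof.* The set $\mathrm{An}(W)$ consists of $C\times\{j\}$ and all layers before $j$. For $j=1$, exposed sets lie in layer 0 and hold no inputs. Only causality applies, and it gives $\sim^1_C$.

For $j\ge2$, the set $\mathrm{An}(W)$ contains every input, so causality relates no distinct inputs. Deleting the copies of a coalition $B\ne P$ leaves a connected set. This set misses $W$ exactly when $C\subseteq B$, and it is then $Z=\bar B\times\{0,\dots,j-1\}$. By induction, $\sim_Z$ equals $\sim^{j-1}_{\bar B}$. By Claim IV.1, inputs related in this way already agree on $\bar B$. The exchange rule is therefore (3). ∎

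### C. Proof of Theorem IV.1

If condition 3 holds, Claim IV.2 and Theorem III.1, applied to $G_{r^*}$, give condition 2. Condition 2 implies condition 1.

Suppose that condition 3 fails for $d$. By Claim IV.1, for every $r$, the function $f_d$ is nonconstant on some class of $\sim^{r+1}_{\{d\}}$. The network $G_{r+1}$ has depth $r+1$, so Claim IV.2 and Theorem III.1 give the stated lower bound on $\epsilon$. Hence condition 1 fails.

To test condition 3, iterate (3) for the sets $C=\bar B$ and $C=\{d\}$. Each step lists the relevant tuples $(B,x,x',y)$ and computes connected components on $\mathcal X$. ∎

## V. Conclusions and open problems

For deterministic functions, passive coalitions and statistical security, feasibility on an acyclic network is decided by causality and one exchange rule. The same rule decides feasibility for interactive protocols with a bounded number of rounds.

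Three matters are not settled here. First, our codes have arbitrarily small error and leakage, whereas those of [1] have none, and we do not characterize perfect security. Second, our alphabets are very large and grow as $\epsilon$ decreases, so we claim no positive asymptotic rate. Third, Theorem IV.1 shows that an instance failing its criterion needs $\Omega(\log(1/\epsilon))$ rounds, but does not exclude protocols that use so many. For two parties with a common output, additional rounds do not help [12], [13]. We do not know whether they can help three or more parties.

## Appendix: Proof of Lemma III.1

We lift the input space to a finite group, in which party $i$ knows only a coset. Each party guesses a coset. Tilings of the group test whether the guesses intersect, and noise erases the parties' messages whenever two guesses conflict.

### A. A finite group

Let a group $\Gamma$ be generated by a finite family of subgroups $(A_J)_{J\in\mathcal J}$. For $\mathcal S\subseteq\mathcal J$, let $\Gamma_{\mathcal S}$ be generated by the $A_J$ with $J\in\mathcal S$, and write $\Gamma_{-J}=\Gamma_{\mathcal J\setminus\{J\}}$. Call $\Gamma$ *retractable* if, for each $J$, some endomorphism $\rho_J$ is trivial on $A_J$ and fixes every other $A_{J'}$ pointwise. The following coset properties are known for such groups; see [25].

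**Lemma A.1.** *Let $\Gamma$ be retractable.*

1. *$\Gamma_{\mathcal S}\cap\Gamma_{\mathcal S'}=\Gamma_{\mathcal S\cap\mathcal S'}$.*
2. *Finitely many pairwise intersecting left cosets of subgroups of the form $\Gamma_{\mathcal S}$ have a common element.*
3. *If $u\notin\Gamma_{\mathcal S}\Gamma_{\mathcal S'}$, then $u\notin\Gamma_{-J}\Gamma_{-J'}$ for some $J\notin\mathcal S$ and $J'\notin\mathcal S'$.*

*Proof.* Let $\pi_{\mathcal S}$ be the composition of the $\rho_J$ with $J\notin\mathcal S$. It fixes $\Gamma_{\mathcal S}$ and maps $\Gamma_{\mathcal S'}$ onto $\Gamma_{\mathcal S\cap\mathcal S'}$. This gives (1).

For (2), take three cosets, and translate them so that the first two are $\Gamma_{\mathcal S_1}$ and $\Gamma_{\mathcal S_2}$. Let the third, a coset of $\Gamma_{\mathcal S_3}$, meet them in $a$ and $b$. Then $a^{-1}\pi_{\mathcal S_1}(b)=\pi_{\mathcal S_1}(a^{-1}b)\in\Gamma_{\mathcal S_3}$, so $\pi_{\mathcal S_1}(b)$ lies in all three. For more cosets, replace two by their intersection and use induction.

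If the conclusion of (3) fails, the cosets $\Gamma_{-J}$ for $J\notin\mathcal S$ and $u\Gamma_{-J'}$ for $J'\notin\mathcal S'$ intersect pairwise. By (1) and (2), $\Gamma_{\mathcal S}$ then meets $u\Gamma_{\mathcal S'}$, so $u\in\Gamma_{\mathcal S}\Gamma_{\mathcal S'}$. ∎

Now let $\mathcal J$ be a family of nonempty subsets of $[n]$. A *walk* is a sequence $L_0,\dots,L_k$ in $\mathcal J$ whose consecutive members intersect. Its *product* is the set $\Gamma_{-L_0}\cdots\Gamma_{-L_k}$. The next construction is a finite version of the usual semidirect decomposition of a graph product of groups [26].

**Lemma A.2.** *Let $(A_J)_{J\in\mathcal J}$ be subgroups of a finite group $Q$ that commute elementwise whenever their indices are disjoint. There are a finite group $\Gamma$, generated by copies of the $A_J$, and a homomorphism $\Gamma\to Q$ mapping each copy identically to its original, such that:*

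1. *copies with disjoint indices commute;*
2. *$\Gamma$ is retractable;*
3. *if $u\notin\Gamma_{-J}\Gamma_{-J'}$, then $u$ lies outside the product of some walk from $J$ to $J'$.*

*Proof.* We use induction on $|\mathcal J|$, starting from the trivial group. Remove one set $J_0$, and let $\Gamma'$ be the group obtained for the rest. Let $\Lambda\le\Gamma'$ be generated by the $A_J$ with $J\cap J_0=\emptyset$, and let $T=\Gamma'/\Lambda$.

*Construction.* Let $\Phi$ be the free product of copies of $A_{J_0}$ indexed by $T$. Write $a_t$ for the element $a$ in copy $t$. Let $N$ be the quotient of $\Phi$ by the intersection of the kernels of all homomorphisms $\Phi\to Q$. There are finitely many such homomorphisms, so $N$ is finite. Every endomorphism of $\Phi$ descends to $N$. Hence $N$ is retractable with index set $T$, and $\Gamma'$ acts on $N$ by $ga_tg^{-1}=a_{gt}$.

Put $\Gamma=N\rtimes\Gamma'$, and identify $A_{J_0}$ with the copy indexed by the coset $\Lambda$. This copy commutes with $\Lambda$, which gives (1). Write $\bar w$ for the image of $w\in\Gamma'$ in $Q$. The rule $a_{w\Lambda}\mapsto\bar wa\bar w^{-1}$ is well defined and extends $\Gamma'\to Q$ to $\Gamma$.

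For (2), let $\rho_{J_0}$ be the projection onto $\Gamma'$. For $J\ne J_0$ we have $\rho_J(\Lambda)\subseteq\Lambda$, so $\rho_J$ extends to $\Gamma$ by $a_{w\Lambda}\mapsto a_{\rho_J(w)\Lambda}$.

For $J\ne J_0$, put $T_J=\{w\Lambda:w\in\Gamma'_{-J}\}$. Then $\Gamma_{-J}=N_{T_J}\Gamma'_{-J}$. Also $\Gamma_{-J_0}=\Gamma'$, and we put $T_{J_0}=\emptyset$.

*Avoiding one copy.* We first show:

(∗) If $t\notin T_J$, some walk from $J$ to $J_0$ has its product inside $N_{-t}\Gamma'$.

For $J=J_0$, use the walk with one member. Otherwise write $t=w\Lambda$, so that $w\notin\Gamma'_{-J}\Lambda$. By Lemma A.1(3), $w\notin\Gamma'_{-J}\Gamma'_{-L}$ for some $L\ne J_0$ that meets $J_0$. By induction, some walk from $J$ to $L$ avoiding $J_0$ has a product $\Pi$ in $\Gamma'$ that misses $w$. Since $\Lambda\le\Gamma'_{-L}$, we have $\Pi\Lambda=\Pi$.

Take an element of the product of the same walk in $\Gamma$, and move its $\Gamma'$-factors to the right. Its $N$-part involves only copies indexed by cosets contained in $\Pi$, so it lies in $N_{-t}$. Appending $J_0$ to the walk proves (∗).

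*Proof of (3).* Let $g=\rho_{J_0}(u)$. If $J,J'\ne J_0$ and $g\notin\Gamma'_{-J}\Gamma'_{-J'}$, the walk supplied by induction for $g$ also works for $u$. In every other case, we can multiply $u$ on the left by an element of $\Gamma_{-J}$ and on the right by an element of $\Gamma_{-J'}$ so that $u\in N$. This changes neither the hypothesis nor the conclusion.

Now $u\notin N_{T_J}N_{T_{J'}}$. By Lemma A.1(3), applied in $N$, there are $t\notin T_J$ and $t'\notin T_{J'}$ with
$$u\notin N_{-t}N_{-t'}.\tag{4}$$
Take the walk given by (∗) for $(J,t)$, and the reverse of the walk for $(J',t')$. Their products lie in $N_{-t}\Gamma'$ and $\Gamma'N_{-t'}$, respectively.

If $t=t'$, concatenate the two walks. An element of $N$ in the resulting product lies in $N_{-t}N_{-t'}$, so by (4) the product misses $u$.

If $t\ne t'$, write $t=w\Lambda$ and $t'=w'\Lambda$. By Lemma A.1(1), $w^{-1}w'\notin\Gamma'_{-M}$ for some $M\ne J_0$ that meets $J_0$. As $\Lambda\le\Gamma'_{-M}$, no translate $g_1T_M$ contains both $t$ and $t'$. Insert $M$ between the two walks. An element of $N$ in the resulting product lies in $N_{-t}N_{g_1T_M}N_{-t'}$ for some $g_1\in\Gamma'$. The middle factor is contained in $N_{-t}$ or in $N_{-t'}$, so by (4) the product again misses $u$. ∎

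### B. Tilings

Return to the function $F$ on $\Omega$. Let $\mathcal J$ consist of all nonempty subsets of $[n]$. Let $A_J$ be the group of permutations of $\Omega_J=\prod_{i\in J}\Omega_i$ that preserve the residual function of every element. It acts on $\Omega$, changes only coordinates in $J$, and preserves $F$. Groups with disjoint indices commute.

Apply Lemma A.2 with $Q$ the symmetric group of $\Omega$. The resulting group $\Gamma$ acts on $\Omega$ and preserves $F$.

Let $\Gamma^H$ be generated by the $A_J$ with $J\cap H=\emptyset$, and write $\Gamma^i=\Gamma^{\{i\}}$. An *$i$-tile* is a left coset of $\Gamma^i$, labelled with $i$. A *tiling* is a partition of $\Gamma$ into tiles, possibly with different labels. Let $\Theta$ be the finite, nonempty set of all tilings.

**Lemma A.3.** *Any two disjoint tiles belong to a common tiling.*

*Proof.* Let the tiles be $g\Gamma^i$ and $g'\Gamma^j$, so that $g^{-1}g'\notin\Gamma^i\Gamma^j$. By Lemmas A.1(3) and A.2(3), $g^{-1}g'$ lies outside the product of a walk $L_0,\dots,L_k$ with $i\in L_0$ and $j\in L_k$.

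The sets $O_m=g\Gamma_{-L_0}\cdots\Gamma_{-L_m}$ increase with $m$, and $O_m$ is a union of $l$-tiles for every $l\in L_m$. Partition $O_0$ into $i$-tiles and $\Gamma\setminus O_k$ into $j$-tiles. For $1\le m\le k$, partition $O_m\setminus O_{m-1}$ into $l$-tiles for some $l\in L_{m-1}\cap L_m$. Since $g\in O_0$ and $g'\notin O_k$, both given tiles are used. ∎

### C. The encoding

We need two elementary tools.

**• Noise.** For every $\eta>0$ there is a random vector $\nu\in\mathbb F_2^m$, for some $m$, whose weight is always below $m/2$, and such that the sum of two independent copies is within $\eta$ of uniform. To construct it, take $m=\lceil\beta^{-3}\rceil$ independent bits, each equal to 1 with probability $(1-\beta)/2$, and replace the vector by zero if its weight is at least $m/2$. By the inequalities of Hoeffding and Pinsker, the distance in question is at most
$$2e^{-m\beta^2/2}+\sqrt{m\beta^4/2},$$
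which tends to zero with $\beta$. A bit repeated $m$ times is thus always recoverable through one copy of $\nu$, and is hidden by two or more. This is a simple case of wiretap coding [27].

**• A zero test.** The following rank test is similar to the capped sum of [20]. Party $i$, holding a bit $b_i$, draws a uniform column $p_i\in\mathbb F_2^n$ and a uniform row $q_i\in\mathbb F_2^n$. It forms the $n\times(n+1)$ matrix $M_i=p_i\,(q_i\mid b_i)$.

If the first $n$ columns of $\sum_iM_i$ form an invertible matrix, the $p_i$ are linearly independent. The last column is then zero exactly when all $b_i$ are zero.

For a set $H$, we have $\sum_{i\in H}M_i=\mathbf P(\mathbf Q\mid b_H)$ with independent uniform matrices $\mathbf P,\mathbf Q$. For every invertible $\mathbf S$, this equals $(\mathbf P\mathbf S^{-1})(\mathbf S\mathbf Q\mid\mathbf Sb_H)$. Its law therefore depends only on whether $b_H=0$.

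**• One trial.** For each value $o$ of $F$, fix $\omega^o\in F^{-1}(o)$. The $i$th coordinate of $g^{-1}\omega^o$ depends only on the tile $g\Gamma^i$. Call it the *label* of that tile. In a trial for $o$, party $i$ with input $\omega_i$ acts as follows.

1. It draws a uniform $i$-tile $\alpha_i$. It sets $b_i=0$ if the label of $\alpha_i$ equals $\omega_i$, and $b_i=1$ otherwise.
2. It forms $M_i$ and splits it into uniformly random additive shares $(M_i^\theta)_{\theta\in\Theta}$.
3. For each $\theta\in\Theta$, it outputs a counter $c_i^\theta\in\mathbb Z_{n+1}$, equal to 1 if $\alpha_i\in\theta$ and to 0 otherwise. It also outputs every entry of $M_i^\theta$ repeated $m$ times. If $c_i^\theta=1$, it adds an independent copy of $\nu$ to each of these repeated entries.

The decoder receives the sum of the outputs. If all total counters equal 1, each repeated entry carries exactly one copy of the noise, so the decoder recovers $\sum_iM_i$ exactly. It *accepts* if, in addition, the first $n$ columns are invertible and the last column is zero.

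**• Correctness.** Suppose that a trial for $o$ is accepted. No total counter exceeds 1, so by Lemma A.3 the tiles $\alpha_i$ intersect pairwise. By Lemma A.1(2), they contain a common element $g$. All $b_i$ are zero, so $\omega=g^{-1}\omega^o$ and $F(\omega)=o$.

Conversely, suppose that $F(\omega)=o$. The group $A_{[n]}$ is transitive on $F^{-1}(o)$, so $\omega=g^{-1}\omega^o$ for some $g$. If every party draws the tile containing $g$, then all $b_i$ are zero. All total counters then equal 1, because each tiling covers $g$ exactly once. The trial is therefore accepted with a positive probability that does not depend on $\eta$.

The encoding consists of sufficiently many independent trials for each $o$, so that with probability at least $1-\delta$ some trial is accepted. The decoder outputs the value of an accepted trial, or an erasure if there is none. This proves part 1 of Lemma III.1.

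**• Robustness.** Let $H\ne\emptyset$, and let $\omega_H$ and $\omega'_H$ have the same residual function. In one trial, put $c^\theta=\sum_{i\in H}c_i^\theta$ and $c=(c^\theta)_{\theta\in\Theta}$. The shares $\sum_{i\in H}M_i^\theta$ are uniform subject to their sum $\sum_{i\in H}M_i$, and each repeated entry of share $\theta$ carries $c^\theta$ copies of the noise. Given the tiles, the law of the summed output of $H$ thus depends only on $c$ and on whether $b_H=0$. The tiles are drawn independently of the inputs, and we distinguish two events.

*The tiles of $H$ have no common element.* Two of them are then disjoint, so $c^\theta\ge2$ for some $\theta$. Replacing the noisy copy of share $\theta$ by a uniform string changes the law by at most $n(n+1)\eta$. The remaining shares are independent and uniform. The resulting law does not depend on the inputs.

*The tiles of $H$ have a common element.* By Lemma A.1(1), such tuples of tiles correspond bijectively to the cosets $g\Gamma^H$, and all are equally likely. Choose $a\in A_H$ with $a^{-1}\omega_H=\omega'_H$. Since $a$ commutes with $\Gamma^H$, the map $g\Gamma^H\mapsto ga\Gamma^H$ permutes these cosets. Each tiling covers $g$ exactly once, so
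$$c^\theta=1-\big|\{j\notin H:\text{ the }j\text{-tile }g\Gamma^j\text{ belongs to }\theta\}\big|.$$
As $a\in\Gamma^j$ for every $j\notin H$, the permutation preserves $c$. Moreover, $(g^{-1}\omega^o)_H=\omega_H$ holds exactly when $((ga)^{-1}\omega^o)_H=\omega'_H$. On this event, the joint law of $c$ and the indicator of $b_H=0$ is therefore the same for both inputs, and so is the law of the summed output.

Each trial thus contributes distance at most $2n(n+1)\eta$. The number of trials does not depend on $\eta$, so a sufficiently small $\eta$ proves part 2 of Lemma III.1. ∎
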